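\documentclass[aps,pra,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm,braket,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\supp}{supp}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RC}{\mathfrak{R}^C}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Architecture-Free Generalization in Quantum Generative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum generative adversarial networks (QGANs) learn from finitely many samples, and their known guarantees deteriorate as the circuit grows. Here we determine when this deterioration is real under the maximum mean discrepancy loss. For every dot-product kernel, we prove a generalization bound that does not depend on the number of qudits, the encoding, or the Ansatz. The bound is minimax optimal. With $n$ latent and $m$ target samples, it decays as $1/n+1/m$ when the target is representable. For general Lipschitz kernels and arbitrary $N$-qubit circuits, we show that the worst-case error has order $\min\{1,\sqrt{N2^N/n}\}+1/\sqrt m$. We then characterize the permutation-invariant Lipschitz kernels that admit an architecture-free guarantee. Every other kernel in this family, including the Gaussian kernel, incurs an error of order at least $\sqrt{N_{gt}/n}$ for some circuit with $N_{gt}\le n$ trainable gates. These results strengthen the QGAN bound of Du \emph{et al.} for dot-product kernels and correct it for general ones.
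\end{abstract}

\maketitle

\section{Introduction}

A generative model is useful when it captures the distribution behind its training data. It approximates an unknown distribution $\QQ$ by a tunable distribution $\PP_\theta$, often by passing random latent inputs through a trainable map \cite{goodfellow}. Quantum circuits supply such maps through the Born rule. Two leading designs are quantum circuit Born machines \cite{liu} and \textit{quantum generative adversarial networks} (QGANs) \cite{lloyd,huang}. Both can be trained with the maximum mean discrepancy (MMD) \cite{gretton}, which compares distributions through a kernel.

A basic question about these models is their \textit{generalization}, namely how far a generator fitted to samples falls behind the best generator in its class. Du, Tu, Wu, Yuan, and Tao \cite{du} formulated this question for QGANs. For a bounded Lipschitz kernel, their Theorem 2 bounds the generalization error by
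\begin{equation}\label{eq:du}
\tilde O\bigg(\sqrt{\frac1n+\frac1m}+\frac{Nd^{q}\sqrt{N_{gt}+N_{ge}}}{n}\bigg).
\end{equation}
Here $n$ and $m$ count the latent and target samples. The circuit has $N$ qudits of dimension $d$, $N_{gt}$ trainable gates, and $N_{ge}$ encoding gates, each acting on at most $q$ qudits. A complexity term of this kind is typical. It appears in the bounds for classical MMD networks \cite{dziugaite,ni} and for supervised quantum models \cite{caro}; see Ref.~\cite{survey} for a survey.

No such term is needed if the model distribution is evaluated exactly \cite{briol,cherief}, or if the trained model is scored on fresh samples, as in recent work on noisy Born machines \cite{ngo}. Those results do not control a generator that is fitted to its $n$ latent samples. Ref.~\cite{briol} also states a complexity-free bound for finite $n$, but we show below that such a bound cannot hold for arbitrary generator classes when all parameters share one latent sample. Two questions therefore remain. Can a QGAN generalize regardless of its architecture? If this depends on the kernel, what is the true cost of a large circuit?

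We answer both questions. Our first result removes the second term of Eq.~(\ref{eq:du}) for all dot-product kernels. These include the linear and polynomial kernels, which Ref.~\cite{du} calls quantum kernels, and the exponential kernel. It also improves the first term to $1/n+1/m$ for representable targets. Our second result covers every bounded Lipschitz kernel. It shows that the number of latent samples needed by any Ansatz scales at most as $D\log D$, where $D=d^N$, although a unitary has $D^2$ parameters. This is optimal, including the logarithm. Our third result is an exact criterion, within the permutation-invariant kernels, for the existence of an architecture-free bound. Table~\ref{tab} lists the resulting rates.

\begin{table}[b]
\caption{Worst-case generalization error over all $N$-qubit QGANs, at confidence $9/10$ and for large enough $N$. Each entry is capped at $1$, and $m^{-1/2}$ is added to it. The upper and lower bounds match up to constants that depend only on the kernel in the first two rows, and up to universal constants in the last.}\label{tab}
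\begin{tabular}{lll}
\toprule
Kernel & Error & Theorems\\
\midrule
Nonconstant dot-product & $\sqrt{1/n}$ & \ref{thm:dot}\\
Gaussian (RBF) & $\sqrt{2^N/n}$ & \ref{thm:lip}(c), \ref{thm:dich}(b)\\
Worst bounded Lipschitz & $\sqrt{N2^N/n}$ & \ref{thm:lip}(b), \ref{thm:lip}(d)\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds also show that Eq.~(\ref{eq:du}) fails for the Gaussian kernel. The argument of Ref.~\cite{du} supports $\sqrt n$ in place of $n$ in the last denominator, as we explain in Sec.~\ref{sec:dich}. For general kernels, we improve on this corrected form.

The paper proceeds as follows. Secs.~\ref{sec:dot} and \ref{sec:lip} treat dot-product kernels and Lipschitz kernels. Sec.~\ref{sec:dich} gives the criterion, Sec.~\ref{sec:app} presents applications, and Sec.~\ref{sec:disc} concludes. The longer proofs are in the Supplementary Material (SM).

\section{Generalization of QGAN with dot-product kernels}\label{sec:dot}

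We use the model of Ref.~\cite{du}. A latent variable $z\sim\PP_{\mathcal Z}$ is encoded in an $N$-qudit state $\rho_z$, and an Ansatz $U(\theta)$ with $\theta\in\Theta$ is applied. The generator outputs the vector of Born probabilities
\begin{equation}\label{eq:gen}
G_\theta(z)_j=\bra{j}U(\theta)\rho_zU(\theta)^\dagger\ket{j},\qquad j\in[D].
\end{equation}
This vector lies in the probability simplex $\cS_D$, and its law is $\PP_\theta$. The target $\QQ$ lives on a set $\mathcal X$ with $\cS_D\subseteq\mathcal X\subseteq\mathbb R^D$. Let $k(x,y)=\langle\phi(x),\phi(y)\rangle$ be a real continuous kernel on $\mathcal X$ with $C_2=\sup_xk(x,x)\in(0,\infty)$. Write $\mu_\theta$ and $\mu_\QQ$ for the means of $\phi$ under $\PP_\theta$ and $\QQ$. The population loss is
\[
\cT(\theta)=\MMD^2(\PP_\theta\|\QQ)=\|\mu_\theta-\mu_\QQ\|^2 .
\]

Training uses independent samples $z_1,\dots,z_n\sim\PP_{\mathcal Z}$ and $y_1,\dots,y_m\sim\QQ$, with $n,m\ge2$. Setting $x_i=G_\theta(z_i)$, the empirical loss is
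\begin{align*}
\mathcal E(\theta)={}&\frac{\sum_{i\ne i'}k(x_i,x_{i'})}{n(n-1)}+\frac{\sum_{j\ne j'}k(y_j,y_{j'})}{m(m-1)}\\
&-\frac{2\sum_{i,j}k(x_i,y_j)}{nm}.
\end{align*}

\begin{definition}[Generalization error \cite{dziugaite,du}]
Let $\Delta=\inf_{\theta}\MMD(\PP_\theta\|\QQ)$. The generalization error of a parameter $\hat\theta$ is $\RC=\cT(\hat\theta)-\Delta^2$.
\end{definition}

In all upper bounds, $\hat\theta$ is any minimizer of $\mathcal E$. The lower bounds apply to every \textit{learner}, meaning any randomized map from the two samples to $\Theta$. A learner may know the kernel and the circuit, but it accesses the prior and the target only through the samples. Throughout, $c$ denotes a universal constant that may change between lines, $\delta\in(0,1)$, and
\[
\omega=\sqrt{\Big(\frac1n+\frac1m\Big)\ln\frac2\delta}.
\]

Let $\hat\mu_\theta$ and $\hat\mu_\QQ$ be the averages of $\phi(x_i)$ and $\phi(y_j)$. The next lemma adapts the triangle-inequality argument for minimum distance estimators \cite{briol,cherief} to the loss $\mathcal E$.

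\begin{lem}\label{lem:red}
Suppose that $\sup_\theta\|\hat\mu_\theta-\mu_\theta\|+\|\hat\mu_\QQ-\mu_\QQ\|\le\epsilon$ and $\epsilon^2\ge C_2/(n-1)$. Then $\RC\le4\Delta\epsilon+7\epsilon^2$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:red}]
Let $v_\theta=\frac1n\sum_i\|\phi(x_i)\|^2-\|\hat\mu_\theta\|^2$, which lies in $[0,C_2]$. Up to a term independent of $\theta$, the loss $\mathcal E(\theta)$ equals $\|\hat\mu_\theta-\hat\mu_\QQ\|^2-v_\theta/(n-1)$. With $b=C_2/(n-1)$, every $\theta$ thus satisfies
\begin{equation}\label{eq:basic}
\|\hat\mu_{\hat\theta}-\hat\mu_\QQ\|^2\le\|\hat\mu_\theta-\hat\mu_\QQ\|^2+b .
\end{equation}
The triangle inequality gives $\cT(\hat\theta)^{1/2}\le\sqrt{(\Delta+\epsilon)^2+b}+\epsilon$. Squaring yields $\cT(\hat\theta)\le(\Delta+2\epsilon)^2+b+2\epsilon\sqrt b$. Hence $\RC\le4\Delta\epsilon+5\epsilon^2+2b$, and $b\le\epsilon^2$.
\end{proof}

We also need a standard concentration bound \cite{gretton,briol}. For i.i.d. vectors $\xi_i$ of norm at most $B$ in a Hilbert space, with probability at least $1-\delta$,
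\begin{equation}\label{eq:hilbert}
\Big\|\frac1n\sum_{i=1}^n\xi_i-\EE\xi_1\Big\|\le\frac{B}{\sqrt n}\Big(1+\sqrt{2\ln\tfrac1\delta}\Big).
\end{equation}
Indeed, the left side has second moment at most $B^2/n$, and McDiarmid's inequality applies with differences $2B/n$.

A \textit{dot-product kernel} has the form $k(x,y)=\kappa(\langle x,y\rangle)$, where $\kappa(t)=\sum_{r\ge0}a_rt^r$ and all $a_r\ge0$.

\begin{thm}\label{thm:dot}
Let $k$ be a dot-product kernel.

(a) For every $N$, $d$, encoding, Ansatz, prior, and target, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\RC\le16\,\Delta\sqrt{C_2}\,\omega+112\,C_2\,\omega^2 .
\end{equation}

(b) Suppose that $\lambda_0=2(\kappa(1)-\kappa(0))>0$. Let $n_0=\min\{n,m\}$, $\frac14e^{-n_0}\le\delta<\frac14$, and $0\le\Delta_0\le\sqrt{\lambda_0}/4$. There is a one-qubit QGAN such that, for every learner, some prior and target with $\Delta=\Delta_0$ give
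\[
\RC\ge\Delta\epsilon_0+\frac{\epsilon_0^2}{4},\qquad\epsilon_0=\sqrt{\frac{\lambda_0}{n_0}\ln\frac1{4\delta}},
\]
with probability at least $\delta$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:dot}]
\textit{The upper bound.} The losses do not depend on the choice of feature map, so we take $\phi(x)=\bigoplus_r\sqrt{a_r}\,x^{\otimes r}$. Equip Hermitian matrices with the Hilbert--Schmidt inner product, and define
\[
\Phi(\rho)=\bigoplus_{r\ge0}\sqrt{a_r}\,\rho^{\otimes r}.
\]
Then $\|\Phi(\rho)\|^2=\kappa(\Tr\rho^2)\le\kappa(1)\le C_2$.

Let $M_\theta$ send a Hermitian matrix $A$ to the diagonal of $U(\theta)AU(\theta)^\dagger$. This map is an isometry followed by an orthogonal projection, so $\|M_\theta\|\le1$. Therefore $\Gamma_\theta=\bigoplus_rM_\theta^{\otimes r}$ also has norm at most one. By Eq.~(\ref{eq:gen}), $\phi(G_\theta(z))=\Gamma_\theta\Phi(\rho_z)$. Since $\Gamma_\theta$ is linear,
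\begin{equation}\label{eq:lift}
\sup_\theta\|\hat\mu_\theta-\mu_\theta\|\le\Big\|\frac1n\sum_{i=1}^n\Phi(\rho_{z_i})-\EE\,\Phi(\rho_z)\Big\|.
\end{equation}
The right side is a single average that does not involve the Ansatz. Apply Eq.~(\ref{eq:hilbert}) to it and to $\hat\mu_\QQ$, each with failure probability $\delta/2$. The two bounds sum to
\[
\sqrt{C_2}\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big)\Big(1+\sqrt{2\ln\tfrac2\delta}\Big)\le4\sqrt{C_2}\,\omega .
\]
Lemma~\ref{lem:red} with $\epsilon=4\sqrt{C_2}\,\omega$ gives Eq.~(\ref{eq:main}).

\textit{The lower bound.} Let $\rho_z=\ket z\bra z$ for $z\in\{0,1\}$, and let the Ansatz choose between $I$ and the Pauli gate $X$. The possible outputs are the two vertices of $\cS_2$, whose feature vectors have squared distance $\lambda_0$. Give $z=0$ prior probability $\frac12+u$. Let the target be supported on the two vertices, with mass $\frac12+v$ on the first. Then
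\[
\cT(I)=\lambda_0(u-v)^2,\qquad\cT(X)=\lambda_0(u+v)^2 .
\]
Set $\alpha=\epsilon_0/(4\sqrt{\lambda_0})\le\frac14$ and $\beta=\alpha+\Delta_0/\sqrt{\lambda_0}\le\frac12$. Consider the two instances $(u,v)=(\pm\alpha,\beta)$ if $n\le m$, and $(u,v)=(\beta,\pm\alpha)$ otherwise. Both have $\Delta=\Delta_0$, and their optimal gates differ. Choosing the wrong gate costs $4\lambda_0\alpha\beta=\Delta_0\epsilon_0+\epsilon_0^2/4$.

The Kullback--Leibler divergence between the two sample laws is $K=2n_0\alpha\ln\frac{1+2\alpha}{1-2\alpha}\le16n_0\alpha^2=\ln\frac1{4\delta}$. Any test errs on one of the instances with probability at least $e^{-K}/4\ge\delta$, by fact (F6) in SM~\ref{sm:tools}.
\end{proof}

Theorem~\ref{thm:dot} has three consequences. First, it gives the optimal joint dependence on $n$, $m$, $\Delta$, $\delta$, and the kernel, in the range covered by part (b). Subtracting $a_0$ from $k$ changes neither loss, and afterwards $\lambda_0=2C_2$ when $\mathcal X=\cS_D$. Second, Eq.~(\ref{eq:lift}) holds for all unitaries at once. Adding layers or searching over Ans\"atze on the same samples can only lower $\Delta$, and so can only improve the bound. Third, the kernel can still distinguish all distributions. For $k(x,y)=e^{\gamma\langle x,y\rangle}$ with $\gamma>0$, zero MMD forces all moments to agree, and moments determine a law on $\cS_D$.

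\textbf{Remark.} Linearity in $\rho$ is also the basis of the Frobenius-norm bounds for quantum classifiers \cite{gyurik}. The additional step here is to transfer the entire nonlinear feature map to the input states. Part (a) persists when $U(\theta)$ is replaced by a unital channel, since such channels contract the Hilbert--Schmidt norm. If $\hat\theta$ minimizes $\mathcal E$ only up to an error $\zeta$, then $b$ becomes $b+\zeta$ in Eq.~(\ref{eq:basic}), and each upper bound in this paper grows by at most $2\zeta$.

\section{Generalization of QGAN with Lipschitz kernels}\label{sec:lip}

We now turn to the full class of kernels considered in Ref.~\cite{du}. A kernel is $C_3$-Lipschitz if $|k(x,y)-k(x',y)|\le C_3\|x-x'\|_2$ for all $x,x',y$. When we count gates, the layout of the Ansatz is fixed. It has $N_{gt}\ge1$ gates that depend on $\theta$, each acting on at most $q$ qudits, and any number of fixed gates.

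\begin{thm}\label{thm:lip}
Let $k$ be $C_3$-Lipschitz. Each of the bounds (a)--(c) holds with probability at least $1-\delta$.

(a) Let $P=d^{2q}N_{gt}\ln(e+N_{gt}C_3/C_2)$. Then
\[
\RC\le4\Delta\epsilon+7\epsilon^2,\qquad\epsilon=c\sqrt{C_2}\big(\sqrt{P/n}+\omega\big).
\]

(b) For every Ansatz,
\[
\RC\le c\,C_3\sqrt{\frac{D\ln(eD)}{n}}+c\,C_2\,\omega .
\]

(c) Suppose that $\mathcal X=\cS_D$ and $k(x,y)=\chi(\|x-y\|_2^2)$, where $\chi$ is $L_\chi$-Lipschitz, as for the RBF kernel. Then, for every Ansatz, $\RC\le cL_\chi\sqrt{D/n}+c\,C_2\,\omega$.

(d) For each $N\ge3$ there are a kernel with $C_2=1$ and $C_3\le3$, an $N$-qubit QGAN, and a target with the following property. For all $n,m$ and every learner, some prior gives
\[
\RC\ge\frac1{288}\min\Big\{1,\sqrt{N2^N/n}\Big\}
\]
with probability at least $1/7$.
\end{thm}

\begin{proof}[Proof sketch]
Complete proofs are in SM~\ref{sm:upper} and SM~\ref{sm:lower}. Part (a) follows by chaining over the trainable gates. For part (b), Gaussian comparison reduces the problem to the estimate
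\begin{equation}\label{eq:width}
\EE\sup_U\sum_{i\le n,\,j\le s}g_{ij}\bra jU\rho_iU^\dagger\ket j\le10\sqrt{ns\ln(es)}
\end{equation}
with $s=D$, where the $g_{ij}$ are independent standard Gaussians. Bounding the $s$ outcomes separately gives only $s\sqrt n$. We instead dominate all the matrices $\sum_ig_{ij}\rho_i$ by one positive matrix, and then use the orthogonality of the measurement basis. Part (c) uses the fact that $\|x-y\|_2^2$ is affine in $(\rho,\rho^{\otimes2})$. For part (d), Hall's theorem lets a permutation of the basis store $\Omega(D\log D)$ freely chosen bits that a single Lipschitz function can read.
\end{proof}

Since $\RC\le4C_2$ and $\Delta\le2\sqrt{C_2}$, part (a) implies $\RC\le c\,C_2(\sqrt{P/n}+\omega)$. Compared with the corrected form of Eq.~(\ref{eq:du}), this removes both the prefactor $N$ and the encoding cost $N_{ge}$. Part (a) is a routine use of the gate covers in Refs.~\cite{caro,du}, and we include it to match the lower bound in Sec.~\ref{sec:dich}. Parts (b) and (d) are the main content. They show that the cost of adding gates saturates, and they identify the level at which it does.

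\textbf{Remark.} The closest antecedent of Eq.~(\ref{eq:width}) is due to Cheng, Hsieh, and Yeh \cite{cheng}. They used the noncommutative Khintchine inequality to obtain a sample complexity linear in $D$ for two-outcome measurements. Related bounds for classification appear in Ref.~\cite{banchi}. Eq.~(\ref{eq:width}) treats $s$ outcomes jointly, and its right side does not involve $D$. The next section relies on this feature.

\section{Kernels with architecture-free generalization}\label{sec:dich}

To compare circuits of all sizes, we need one kernel defined in all dimensions. Let $\cS_\infty$ be the set of finitely supported nonnegative sequences with sum at most one. It contains each $\cS_D$ by padding with zeros. We call a kernel on $\cS_\infty$ \textit{admissible} if it is bounded, Lipschitz, and invariant under applying the same permutation of coordinates to both arguments. With fixed hyperparameters, the polynomial, exponential, RBF, and Laplace kernels are admissible, as are the Mat\'ern kernels of smoothness at least $1/2$. In this section $C_2$ and $C_3$ refer to $\cS_\infty$, and targets are supported on $\cS_D$. We write $x_S$ for $x$ with its coordinates outside $S$ set to zero.

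\begin{definition}[Local kernel]
An admissible kernel is local if $k(x,y)=k(x_S,y)$ whenever $S\supseteq\supp y$.
\end{definition}

Admissible dot-product kernels are local. So is the kernel $\sum_jf(x_j)f(y_j)$ for any Lipschitz $f$ with $f(0)=0$, even when $f$ is not smooth. In contrast, no nonconstant radial kernel is local. Locality with $y=0$ would give $k(x,0)=k(0,0)=k(x,x)$, and hence $\phi(x)=\phi(0)$ for all $x$.

\begin{thm}\label{thm:dich}
Let $k$ be admissible.

(a) If $k$ is local, then for every QGAN, prior, and target, with probability at least $1-\delta$,
\[
\RC\le c\,C_3\Big(\frac{\ln n}{n}\Big)^{1/4}+c\,C_2\,\omega .
\]

(b) If $k$ is not local, there are constants $\lambda>0$ and $N_0$, depending only on $k$, such that the following holds. For every $r\ge0$ there are a target and a QGAN on $r+N_0$ qubits with $q=2$, $N_{gt}=2^r$, and $N_{ge}=r+1$. For all $n,m$ and every learner, some prior gives
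\[
\RC\ge\frac{\lambda}{36}\min\Big\{1,\sqrt{N_{gt}/n}\Big\}
\]
with probability at least $1/7$.

In particular, the generalization error tends to zero uniformly over all QGANs if and only if $k$ is local.
\end{thm}

\begin{proof}[Proof sketch]
The complete proof is in SM~\ref{sm:dich}. Every probability vector is within distance $s^{-1/2}$ of a vector with at most $s$ nonzero entries. For a local kernel, $k(\cdot,y)$ is therefore close to a function of $s$ outcomes, and Eq.~(\ref{eq:width}) applies. A nonlocal kernel distinguishes two patterns of probability mass, wherever they are placed outside $\supp y$. We give each latent value its own block of outcomes. Each trainable gate then decides which of two latent values receives which pattern, so the learner must estimate $N_{gt}$ independent biases.
\end{proof}

We define the \textit{worst-case error} of a family of QGANs as follows. For each QGAN, take the least error that some learner guarantees with probability $9/10$ for all priors and targets. Then take the supremum over the family.

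\begin{coro}\label{coro}
Fix an admissible RBF, Laplace, or Mat\'ern kernel, and let $N\ge N_0$ and $s=\min\{N_{gt},2^N\}$. Consider the $N$-qubit QGANs with at most $N_{gt}$ trainable gates and $q=2$. Up to constants depending on the kernel, their worst-case error lies between
\[
\min\Big\{1,\sqrt{\tfrac sn}\Big\}+\tfrac1{\sqrt m}\ \ \text{and}\ \ \min\Big\{1,\sqrt{\tfrac{s\ln(es)}n}\Big\}+\tfrac1{\sqrt m}.
\]
\end{coro}
\begin{proof}[Proof of Corollary \ref{coro}]
The upper bound combines Theorem~\ref{thm:lip}(a), Theorem~\ref{thm:lip}(b), and $\RC\le4C_2$. For the lower bound, apply Theorem~\ref{thm:dich}(b) with the largest $2^r\le\min\{N_{gt},2^{N-N_0}\}$, and leave unused qubits in $\ket0$. The term $m^{-1/2}$ comes from Theorem~\ref{thm:dot}(b) with $\delta=1/7$ and $\Delta_0=\sqrt{\lambda_0}/4$. That proof needs only that two vertices have feature vectors at squared distance $\lambda_0>0$.
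\end{proof}

The same use of Theorem~\ref{thm:dot}(b) supplies the term $m^{-1/2}$ in every row of Table~\ref{tab}.

\textbf{Remark.} Apply Theorem~\ref{thm:dich}(b) to the RBF kernel with $n=m=N_{gt}$. The error is at least $\lambda/36$ with probability at least $1/7$, whereas Eq.~(\ref{eq:du}) is $O(n^{-1/2}\log^2n)$. Thus Theorem 2 of Ref.~\cite{du} cannot hold as stated, and neither can any complexity-free bound for this kernel. The discrepancy has a simple origin. The proof in Ref.~\cite{du} takes covers in the unnormalized Euclidean norm on $\mathbb R^n$, but stops Dudley's integral at radius $1$ instead of a radius of order $\sqrt n$.

\section{Applications}\label{sec:app}

\subsection{Common Ans\"atze}

Ref.~\cite{du} specializes Eq.~(\ref{eq:du}) to hardware-efficient and quantum approximate optimization Ans\"atze with $L$ layers. Its bounds grow with $L$, and the second also contains a factor $2^N$. With a dot-product kernel, Theorem~\ref{thm:dot} gives $\RC\le c\,C_2\omega$ for both, at every width and depth. With any fixed bounded Lipschitz kernel, Theorem~\ref{thm:lip}(b) gives $O(\sqrt{N2^N/n}+\omega)$ at every depth. For the hardware-efficient Ansatz, which has $3NL$ trainable rotations, Theorem~\ref{thm:lip}(a) also gives $O(\sqrt{NL\ln(eNL)/n}+\omega)$ for any encoder.

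\subsection{Parameterized Hamiltonian learning}

In this task \cite{du}, the target is the law of the ground state of a Hamiltonian with random couplings. The generator outputs the state $U(\theta)\rho_zU(\theta)^\dagger$ itself. Take the kernel $\kappa(\Tr\rho\sigma)$ with $\kappa(1)=1$. For $\kappa(t)=t^r$, the MMD is the Hilbert--Schmidt distance between the $r$-th moment operators of the two ensembles; see Ref.~\cite{yao} for such distances. The proof of Theorem~\ref{thm:dot}(a) applies with the isometry $M_\theta(A)=U(\theta)AU(\theta)^\dagger$. If the target is representable, then $n=m=O(\varepsilon^{-2}\ln(2/\delta))$ examples give $\MMD\le\varepsilon$, for any system size and circuit depth. The first term of Eq.~(\ref{eq:du}) alone would require order $\varepsilon^{-4}$ examples.

\section{Discussions}\label{sec:disc}

The kernel decides whether a large quantum generator can overfit its latent samples. The exponential kernel $e^{2\gamma\langle x,y\rangle}$ and the RBF kernel $e^{-\gamma\|x-y\|^2}$ illustrate this. Both distinguish all distributions on the simplex, and they differ only by the factors $e^{-\gamma\|x\|^2}$ and $e^{-\gamma\|y\|^2}$. At a fixed small accuracy, the first needs a constant number of latent samples for all circuits, while the second can need order $2^N$.

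Our results concern the generator in Eq.~(\ref{eq:gen}), where the encoding precedes the trainable circuit. They count examples and leave aside measurement shots and the cost of optimization. They also control only the MMD loss, which can be a weak measure of sample quality in high dimension \cite{raj}. Two problems remain open. We do not know the best exponent in Theorem~\ref{thm:dich}(a), and we have no analogue of the locality criterion for kernels that are not permutation invariant.

\clearpage
\onecolumngrid
\renewcommand{\appendixname}{SM}
\appendix
\begin{center}
{\large\textbf{Supplementary Material: ``Architecture-Free Generalization in Quantum Generative Learning''}}
\end{center}

\section{Standard tools}\label{sm:tools}

We use the following known facts. The symbols $g_i$, $g_{ij}$, and $g'_{ij}$ denote independent standard Gaussian variables.

\begin{itemize}
\item[(F1)] \textit{McDiarmid's inequality.} Suppose that changing one of $n$ independent arguments changes $f$ by at most $b$. Then $f\le\EE f+b\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.
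\item[(F2)] \textit{Gaussian symmetrization.} For i.i.d. $z_i$ and a bounded class of functions $f$,
\[
\EE\sup_f\sum_i\big(f(z_i)-\EE f\big)\le\sqrt{2\pi}\,\EE\sup_f\sum_ig_if(z_i).
\]
\item[(F3)] \textit{Sudakov--Fernique inequality} \cite[Sec.~7.2]{vershynin}. If centered Gaussian processes satisfy $\EE(X_t-X_{t'})^2\le\EE(Y_t-Y_{t'})^2$ for all $t,t'$, then $\EE\sup_tX_t\le\EE\sup_tY_t$.
\item[(F4)] \textit{Dudley's inequality} \cite[Sec.~8.1]{vershynin}. Suppose that $Y_t-Y_{t'}$ has sub-Gaussian norm at most $K\varrho(t,t')$ for a pseudometric $\varrho$ with covering numbers $\mathcal N(\eta)$. Then $\EE\sup_t|Y_t-Y_{t_0}|\le cK\int_0^{\operatorname{diam}}\sqrt{\ln\mathcal N(\eta)}\,d\eta$. The process need not be centered.
\item[(F5)] \textit{Matrix Khintchine inequality} \cite[Prop.~2.3]{tropp}. For Hermitian $B_i$ and every integer $p\ge1$,
\[
\EE\Tr\Big(\sum_ig_iB_i\Big)^{2p}\le(2p-1)^p\Tr\Big(\sum_iB_i^2\Big)^p .
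\]
\item[(F6)] \textit{Testing bounds} \cite[Sec.~2.4]{tsybakov}. For two laws with Kullback--Leibler divergence $K$, the average of the two error probabilities of any test is at least $\max\{\frac14e^{-K},\frac12(1-\sqrt{K/2})\}$.
\end{itemize}

\section{Proof of Theorem \ref{thm:lip}(a)--(c) (upper bounds for Lipschitz kernels)}\label{sm:upper}

For a unitary $U$ and a state $\rho$, let $x^U(\rho)\in\cS_D$ be the diagonal of $U\rho U^\dagger$. For a continuous function $F$ on $\cS_D\times\cS_D$, define
\[
\cW(F)=\sup_{U,y}\Big|\frac1n\sum_{i=1}^nF(x^U(\rho_{z_i}),y)-\EE F(x^U(\rho_z),y)\Big|,\qquad
\cG(F)=\sup_{\rho_1,\dots,\rho_n}\EE\sup_{U,y}\sum_{i=1}^ng_iF(x^U(\rho_i),y).
\]
Here $U$ ranges over all unitaries and $y$ ranges over $\cS_D$. Suppose that $|F|\le B$. Applying (F1) and (F2) to each sign separately gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:WG}
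\cW(F)\le\frac{\sqrt{2\pi}}{n}\,\cG(F)+B\sqrt{\frac{2\ln(2/\delta)}n}.
\end{equation}
The proof uses three lemmas, whose proofs are deferred to the subsections below.

\begin{lem}\label{lem:width}
Eq.~(\ref{eq:width}) holds for all states $\rho_1,\dots,\rho_n$ on $\mathbb C^D$ and all $1\le s\le D$.
\end{lem}

\begin{lem}\label{lem:contract}
Suppose that $1\le s\le D$ and $|F(x,y)-F(x',y')|\le L\big(\|(x-x')_{[s]}\|_2+\|(y-y')_{[s]}\|_2\big)$. Then $\cG(F)\le16L\sqrt{ns\ln(es)}$.
\end{lem}

\begin{lem}\label{lem:slow}
Let $F_\QQ(x,y)=k(x,y)-\EE_{y'\sim\QQ}k(x,y')$. Then
\[
\RC\le4\cW(F_\QQ)+4\sqrt{C_2}\,\|\hat\mu_\QQ-\mu_\QQ\|+\frac{C_2}{n-1}.
\]
If $\QQ$ is supported on $\cS_D$, then $\cW(F_\QQ)\le2\cW(k)$.
\end{lem}

By Eq.~(\ref{eq:hilbert}), the last two terms in Lemma~\ref{lem:slow} sum to at most $c\,C_2\omega$ with probability at least $1-\delta/2$.

\begin{proof}[Proof of Theorem \ref{thm:lip}(a)--(c)]
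\textit{Part (a).} Define $\varrho(\theta,\theta')=\sup_z\|\phi(G_\theta(z))-\phi(G_{\theta'}(z))\|$, which is at most $2\sqrt{C_2}$. The Lipschitz condition gives $\|\phi(x)-\phi(x')\|^2\le2C_3\|x-x'\|_2$. Measurement contracts the trace distance, so $\|G_\theta(z)-G_{\theta'}(z)\|_2\le2\|U(\theta)-U(\theta')\|$. Telescoping over the trainable gates $U_l$ yields
\[
\varrho(\theta,\theta')^2\le4C_3\sum_{l=1}^{N_{gt}}\|U_l(\theta)-U_l(\theta')\| .
\]
Each gate lies in the unit ball of a normed space of real dimension at most $2d^{2q}$. That ball is covered by $(1+2/t)^{2d^{2q}}$ balls of radius $t$. Take $t=\eta^2/(8C_3N_{gt})$, and select one parameter from each product of balls that contains one. This gives
\[
\ln\mathcal N(\eta)\le2d^{2q}N_{gt}\ln\big(1+16C_3N_{gt}/\eta^2\big).
\]
For $\eta=2\sqrt{C_2}\,u$ with $u\le1$, the last logarithm is at most $\ln(1+4N_{gt}C_3/C_2)+2\ln(1/u)$. The entropy integral is therefore at most $c\sqrt{C_2P}$.

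Let $Y_\theta=\|\hat\mu_\theta-\mu_\theta\|$. Apply Eq.~(\ref{eq:hilbert}) to the vectors $\phi(G_\theta(z_i))-\phi(G_{\theta'}(z_i))$. With the triangle inequality, it shows that $Y_\theta-Y_{\theta'}$ has sub-Gaussian norm at most $c\varrho(\theta,\theta')/\sqrt n$. Since $\EE Y_{\theta_0}\le\sqrt{C_2/n}$ for any fixed $\theta_0$, (F4) gives $\EE\sup_\theta Y_\theta\le c\sqrt{C_2P/n}$. Changing one latent sample changes $\sup_\theta Y_\theta$ by at most $2\sqrt{C_2}/n$. Now (F1), together with Eq.~(\ref{eq:hilbert}) for $\hat\mu_\QQ$, verifies the hypothesis of Lemma~\ref{lem:red} with the stated $\epsilon$.

\textit{Part (b).} The function $F_\QQ$ is bounded by $2C_2$. It satisfies the hypothesis of Lemma~\ref{lem:contract} with $s=D$ and $L=2C_3$. Use Eq.~(\ref{eq:WG}) with failure probability $\delta/2$, and insert the result in Lemma~\ref{lem:slow}.

\textit{Part (c).} Let $\ket{u_j}=U^\dagger\ket j$, $\Pi=\sum_j(\ket{u_j}\bra{u_j})^{\otimes2}$, and $O=\sum_jy_j\ket{u_j}\bra{u_j}$. Then
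\[
\|x^U(\rho)-y\|_2^2=\Tr(\Pi\rho^{\otimes2})-2\Tr(O\rho)+\|y\|_2^2 ,
\]
where $\|\Pi\|_{\rm HS}=\sqrt D$ and $\|O\|_{\rm HS}\le1$. By (F3) and the Cauchy--Schwarz inequality,
\[
\cG(k)\le L_\chi\sup_{\rho_1,\dots,\rho_n}\EE\Big[\sqrt D\,\Big\|\sum_ig_i\rho_i^{\otimes2}\Big\|_{\rm HS}+2\Big\|\sum_ig_i\rho_i\Big\|_{\rm HS}+\Big|\sum_ig_i\Big|\Big]\le L_\chi(\sqrt D+3)\sqrt n .
\]
Eq.~(\ref{eq:WG}) and Lemma~\ref{lem:slow} finish the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:width}}

We use a regularized second moment, as in the effective-dimension analysis of ridge regression \cite{caponnetto}.

\begin{proof}
Set
\[
\Sigma=\sum_i\rho_i^2,\qquad\nu=\frac ns,\qquad Y=\frac{\Sigma+\nu I}{\sqrt\nu},\qquad B_i=Y^{-1/2}\rho_iY^{-1/2},\qquad X_j=\sum_ig_{ij}B_i .
\]
Note that $\Tr\Sigma\le n$. For any $U$, the vectors $\ket{u_j}=U^\dagger\ket j$ are orthonormal. Hence $\sum_{j\le s}\bra{u_j}Y\ket{u_j}\le(n+s\nu)/\sqrt\nu=2\sqrt{ns}$, and
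\begin{equation}\label{eq:dom}
\sum_{i\le n,\,j\le s}g_{ij}\bra{u_j}\rho_i\ket{u_j}=\sum_{j\le s}\bra{u_j}Y^{1/2}X_jY^{1/2}\ket{u_j}\le2\sqrt{ns}\,\max_{j\le s}\|X_j\| .
\end{equation}
The right side does not depend on $U$. Since $Y^{-1}\preceq\nu^{-1/2}I$, we have
\[
V:=\sum_iB_i^2=Y^{-1/2}\Big(\sum_i\rho_iY^{-1}\rho_i\Big)Y^{-1/2}\preceq\nu^{-1/2}\,Y^{-1/2}\Sigma Y^{-1/2}=\Sigma(\Sigma+\nu I)^{-1}.
\]
Thus $\|V\|\le1$ and $\Tr V\le n/\nu=s$. It follows that $\Tr V^p\le s$ for every integer $p\ge1$. By (F5),
\[
\EE\max_{j\le s}\|X_j\|\le\Big(\sum_{j\le s}\EE\Tr X_j^{2p}\Big)^{1/(2p)}\le s^{1/p}\sqrt{2p-1}.
\]
For $p=\lceil\ln(es)\rceil$, this is at most $e\sqrt{3\ln(es)}$. Substitute it in Eq.~(\ref{eq:dom}) and use $2e\sqrt3<10$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:contract}}

\begin{proof}
Fix the states $\rho_i$. By $(a+b)^2\le2a^2+2b^2$, the increments of the process $\sum_ig_iF(x^U(\rho_i),y)$ have variance at most those of
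\[
Z_{U,y}=\sqrt2\,L\sum_{i\le n,\,j\le s}\big(g_{ij}\,x^U(\rho_i)_j+g'_{ij}\,y_j\big).
\]
Lemma~\ref{lem:width} bounds the expected supremum of the first sum by $10\sqrt{ns\ln(es)}$. Since $\|y\|_2\le1$, that of the second sum is at most $\sqrt{ns}$. The claim follows from (F3) and $11\sqrt2<16$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:slow}}

\begin{proof}
Let $\hat\cT(\theta)=\|\hat\mu_\theta-\mu_\QQ\|^2$. Expanding both sides of Eq.~(\ref{eq:basic}) around $\mu_\QQ$ gives, for every $\theta$,
\[
\hat\cT(\hat\theta)\le\hat\cT(\theta)+2\langle\hat\mu_{\hat\theta}-\hat\mu_\theta,\hat\mu_\QQ-\mu_\QQ\rangle+b\le\hat\cT(\theta)+4\sqrt{C_2}\,\|\hat\mu_\QQ-\mu_\QQ\|+b .
\]
Let $\PP_\theta^n$ be the empirical law of the points $G_\theta(z_i)$. Then
\[
\hat\cT(\theta)-\cT(\theta)=\langle\hat\mu_\theta-\mu_\theta,\hat\mu_\theta+\mu_\theta-2\mu_\QQ\rangle=\int\langle\hat\mu_\theta-\mu_\theta,\phi(y)-\mu_\QQ\rangle\,d(\PP^n_\theta+\PP_\theta)(y).
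\]
The integrand equals $\int F_\QQ(x,y)\,d(\PP_\theta^n-\PP_\theta)(x)$, whose absolute value is at most $\cW(F_\QQ)$. Hence $\sup_\theta|\hat\cT(\theta)-\cT(\theta)|\le2\cW(F_\QQ)$, which proves the first claim. The second claim follows by averaging the bound defining $\cW(k)$ over $y'\sim\QQ$.
\end{proof}

\section{Proof of Theorem \ref{thm:lip}(d) (optimality of the dimension bound)}\label{sm:lower}

Both remaining lower bounds use the following instance of Assouad's method \cite{tsybakov}. Let the latent space be $[M]\times\{0,1\}$, let $\Theta=\{0,1\}^M$, and put $\eta=\frac13\min\{1,\sqrt{M/n}\}$. For $\tau\in\{0,1\}^M$, define the prior
\[
P_\tau(j,h)=\begin{cases}(1+\eta)/(2M),&h\oplus\tau_j=1,\\(1-\eta)/(2M),&h\oplus\tau_j=0.\end{cases}
\]
Let $t_\tau(\theta)$ be the probability under $P_\tau$ that $h\oplus\theta_j=1$. Writing $H$ for Hamming distance, we have
\[
t_\tau(\theta)=\frac{1+\eta}2-\frac{\eta H(\theta,\tau)}M .
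\]

\begin{lem}\label{lem:assouad}
Fix any target. For every learner there is a $\tau$ such that, under the prior $P_\tau$ and with probability at least $1/7$,
\[
\big(1-t_\tau(\hat\theta)\big)^2-\big(1-t_\tau(\tau)\big)^2\ge\frac1{36}\min\big\{1,\sqrt{M/n}\big\}.
\]
\end{lem}
\begin{proof}
The target samples carry no information about $\tau$. If $\tau$ and $\tau'$ differ in one bit, the divergence between the laws of the $n$ latent samples is
\[
\frac{n\eta}M\ln\frac{1+\eta}{1-\eta}\le\frac{3n\eta^2}M\le\frac13 .
\]
Draw $\tau$ uniformly. By (F6), each bit of $\hat\theta$ differs from the corresponding bit of $\tau$ with probability at least $1/4$. Some $\tau$ therefore has $\EE H(\hat\theta,\tau)\ge M/4$. Since $H\le M$, the event $H\ge M/8$ has probability at least $1/7$. On this event, the left side of the claim is at least $(1-\eta)\eta H/M\ge\eta/12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}(d)]
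Let $\ell=\lfloor(N-1)/2\rfloor$ and $R=2^\ell$. Identify the field $\mathbb F$ of size $R$ with $\{0,1\}^\ell$, and fix $A\subset\mathbb F$ with $|A|=R/2$. Label three disjoint sets of basis states by $\mathbb F^2$, by $A$, and by $[\ell]\times\{0,1\}$. We distinguish these sets by the subscripts $1,2,3$. They fit in $N$ qubits because $R^2+R/2+2\ell\le2R^2\le2^N$.

\textit{The encoding.} Index $[M]$ by the pairs $j=(u,i)$, where $u=(u_1,u_2)\in A^2$ and $i\in[\ell]$. Since $R^2\ge2^{N-2}$ and $\ell\ge N/4$, we have $M=R^2\ell/4\ge N2^N/64$. Encode the latent value $(j,h)$ as
\[
\frac1{\sqrt3}\big(\ket u_1+\ket{u_1}_2+\ket{i,h}_3\big).
\]

\textit{The Ansatz.} A parameter $\theta\in\{0,1\}^M$ assigns to each $u\in A^2$ the field element $\theta_u$ whose $i$-th bit is $\theta_{(u,i)}$. Associate with $u$ the line
\[
\Lambda_u=\{w\in\mathbb F^2:\ w_2-u_1w_1=\theta_u\}.
\]
Each slope $u_1$ belongs to $R/2$ values of $u$. Any $T\le R^2/4$ values of $u$ therefore include at least $v=\lceil2T/R\rceil$ distinct slopes, and $v\le R/2$. Two lines with distinct slopes meet in one point. The lines of these $T$ values thus cover at least $vR-\binom v2\ge vR/2\ge T$ points.

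By Hall's marriage theorem, there is an injection $u\mapsto w(u)$ with $w(u)\in\Lambda_u$. Extend it to a permutation of $\mathbb F^2$. Let $U(\theta)$ apply this permutation to the first set of basis states and fix all other basis states.

\textit{The kernel.} Let $x(w,a,i,h)\in\cS_D$ have mass $1/3$ on each of $\ket w_1$, $\ket a_2$, and $\ket{i,h}_3$. Define
\[
f\big(x(w,a,i,h)\big)=h\oplus\big(\text{the $i$-th bit of }w_2-aw_1\big)\in\{0,1\}.
\]
Distinct points of this form are at distance at least $\sqrt2/3$, so $f$ is $3$-Lipschitz on them. Extend it by $f(x)=\min\{1,\min_{x'}(f(x')+3\|x-x'\|_2)\}$, where $x'$ ranges over these points. The extension is $3$-Lipschitz and takes values in $[0,1]$. The kernel $k(x,y)=f(x)f(y)$ has $C_2=1$ and $C_3\le3$. Let $\QQ$ be a point mass at a point of $\cS_D$ where $f=1$.

By construction, $f(G_\theta(j,h))=h\oplus\theta_j$. Under $P_\tau$ we therefore have $\cT(\theta)=(1-t_\tau(\theta))^2$. Since $\RC\ge\cT(\hat\theta)-\cT(\tau)$ and $M\ge N2^N/64$, Lemma~\ref{lem:assouad} gives the claim.
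\end{proof}

\section{Proof of Theorem \ref{thm:dich} (the locality criterion)}\label{sm:dich}

\begin{proof}[Proof of Theorem \ref{thm:dich}(a)]
Let $s=\lceil\sqrt{n/\ln n}\,\rceil$. Both $s^{-1/2}$ and $\sqrt{s\ln(es)/n}$ are at most $c(\ln n/n)^{1/4}$. If $D\le s$, the claim follows from Theorem~\ref{thm:lip}(b). Assume now that $s<D$.

Permuting the coordinates of $x^U(\rho)$ amounts to multiplying $U$ by a permutation matrix. By permutation invariance, the supremum defining $\cW(k)$ may thus be restricted to vectors with $y_1\ge y_2\ge\cdots$. For these, $y_j\le1/s$ when $j>s$, so $\|y-y_{[s]}\|_2\le s^{-1/2}$.

Put $F_s(x,y)=k(x_{[s]},y_{[s]})$. Locality gives $F_s(x,y)=k(x,y_{[s]})$, and hence $|k(x,y)-F_s(x,y)|\le C_3/\sqrt s$ for sorted $y$. Therefore
\[
\cW(k)\le\cW(F_s)+\frac{2C_3}{\sqrt s}.
\]
Lemma~\ref{lem:contract} applies to $F_s$ with $L=C_3$. Together with Eq.~(\ref{eq:WG}) and Lemma~\ref{lem:slow}, it gives
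\[
\RC\le c\,C_3\Big(\sqrt{\frac{s\ln(es)}n}+\frac1{\sqrt s}\Big)+c\,C_2\,\omega
\]
with probability at least $1-\delta$. The choice of $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}(b)]
\textit{Two distinguishable patterns.} Since $k$ is not local, there are $x,y\in\cS_\infty$ and a finite set $S\supseteq\supp y$ with $k(x,y)\ne k(x_S,y)$. Complete each of $x$, $x_S$, and $y$ to a probability vector by spreading its missing mass uniformly over its own $R$ new coordinates. Each vector moves by at most $R^{-1/2}$. For large $R$, the two kernel values therefore remain different.

Add the new coordinates of $y$ to $S$, and keep the name $y$ for its completion. We obtain probability vectors $a+b_0$, $a+b_1$, and $y$ such that
\[
\gamma:=k(a+b_1,y)-k(a+b_0,y)\ne0 .
\]
Here $a$ and $y$ are supported in $S$. The vectors $b_0$ and $b_1$ are nonnegative, are supported outside $S$, and have equal mass.

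Choose a power of two $L$ that is at least $|S|$ and at least $|\supp b_0\cup\supp b_1|$. Divide the coordinates into blocks of length $L$. By permutation invariance, we may place $a$ and $y$ in one \textit{home block} and regard $b_0,b_1$ as vectors in $\mathbb R^L$. For any other block $B$ and $\alpha\in\{0,1\}$, let $x^{B,\alpha}$ equal $a$ on the home block, $b_\alpha$ on $B$, and zero elsewhere. Permutation invariance provides numbers $K_{\alpha\beta}=K_{\beta\alpha}$ and $w_\alpha$, independent of the blocks, such that
\begin{equation}\label{eq:gram}
k(x^{B,\alpha},x^{B',\beta})=K_{\alpha\beta}\quad(B\ne B'),\qquad k(x^{B,\alpha},x^{B,\alpha})=K_{\alpha\alpha}+w_\alpha .
\end{equation}
After exchanging $b_0$ and $b_1$ if necessary, we assume that $w_0\ge w_1$.

Set $\lambda=K_{00}-2K_{01}+K_{11}$. For $2T$ distinct blocks other than the home block, consider
\[
v=\frac1T\sum_{i=1}^T\big(\phi(x^{B_i,1})-\phi(x^{B_{T+i},0})\big).
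\]
It satisfies $\|v\|^2=\lambda+(w_0+w_1)/T$ and $\langle v,\phi(y)\rangle=\gamma$. Applying the Cauchy--Schwarz inequality and letting $T\to\infty$ gives $\lambda\ge\gamma^2/C_2>0$.

\textit{The encoding.} Let $M=2^r$, and identify $[M]$ with $\{0,1\}^r$. We use five registers: a flag qubit, an ancilla qubit, $r$ address qubits, a type qubit, and a work register of dimension $L$. Thus $N_0=3+\log_2L$. The first four registers label the blocks, and $(0,0,0,0)$ labels the home block. For a nonnegative vector $b$, write $\ket{\sqrt b}=\sum_l\sqrt{b_l}\ket l$. Encode $(j,h)$ as the unit vector
\[
\ket{\psi_{j,h}}=\ket{0,0,0,0}\ket{\sqrt a}+\ket{1,0,j,h}\ket{\sqrt{b_0}} .
\]
A fixed circuit prepares $\ket{\psi_{0,0}}$. For each of the $r+1$ bits of $(j,h)$, one encoding gate then acts as a CNOT from the flag if the bit is $1$, and as the identity otherwise. Hence $N_{ge}=r+1$.

\textit{The Ansatz.} For each $j\in[M]$, perform three steps.
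\begin{enumerate}
\item A fixed circuit flips the ancilla if the flag is $1$ and the address is $j$.
\item A trainable gate $\mathrm{CNOT}^{\theta_j}$, with $\theta_j\in\{0,1\}$, acts from the ancilla to the type qubit.
\item The first step is repeated, which resets the ancilla.
\end{enumerate}
Finally, apply a fixed unitary $V$ to the work register, controlled on the flag and type qubits both being $1$. Choose it so that $V\ket{\sqrt{b_0}}=\ket{\sqrt{b_1}}$, which is possible because these vectors have equal norm. All fixed unitaries decompose into fixed two-qubit gates. Hence $q=2$ and $N_{gt}=M$. The output is
\[
G_\theta(j,h)=x^{B,\alpha},\qquad\alpha=h\oplus\theta_j,\qquad B=(1,0,j,\alpha).
\]
In particular, distinct latent values occupy distinct blocks.

\textit{The loss.} Let $\QQ$ be the point mass at $x^{B_*,1}$, where $B_*=(1,1,0,0)$ is a block that the generator never uses. Under the prior $P_\tau$ of SM~\ref{sm:lower}, Eq.~(\ref{eq:gram}) gives
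\[
\cT(\theta)=\lambda\big(1-t_\tau(\theta)\big)^2+w_1+\sum_{j,h}P_\tau(j,h)^2\,w_{h\oplus\theta_j}.
\]
Changing a bit $\theta_j$ from $\tau_j$ to $1-\tau_j$ increases the last sum by $\eta(w_0-w_1)/M^2\ge0$. Consequently,
\[
\RC\ge\cT(\hat\theta)-\cT(\tau)\ge\lambda\Big[\big(1-t_\tau(\hat\theta)\big)^2-\big(1-t_\tau(\tau)\big)^2\Big].
\]
Lemma~\ref{lem:assouad} completes the proof.
\end{proof}

The point mass is only a convenience. Replacing $\QQ$ by any fixed law supported within distance $\zeta$ of it changes each $\cT(\theta)$ by at most $4C_3\zeta$, and Lemma~\ref{lem:assouad} still applies. The lower bound therefore holds for continuous targets too, with an arbitrarily small loss.

\end{document}
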